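# The Optimal Running Time for Training a Sigmoid Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long it takes to train one neuron with a smooth activation. Given arbitrary labelled points in the unit ball, the task is to output a neuron whose loss is within $\epsilon$ of that of the best neuron of norm at most $R$. Previous algorithms take time $2^{\tilde O(R^2/\epsilon^2)}$. We give an algorithm with running time $2^{\tilde O(R^2/\sqrt\epsilon)}$ for every loss with four bounded derivatives. We also prove that, under the Gap Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors for the logistic sigmoid. More generally, the optimal exponent for losses with $s$ bounded derivatives is $R^2\epsilon^{-2/\min(s,4)}$. Our algorithm may return a neuron of norm larger than $R$. When this is forbidden, we show that the optimal power of $1/\epsilon$ in the exponent is at most $3/5$ and, under a hypothesis on noisy 3XOR, at least $4/7$.

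## 1 Introduction

Fitting one sigmoid neuron to labelled data is among the oldest non-convex problems in machine learning. The loss can have exponentially many local minima [AHW95], and minimizing it is NP-hard when the weights are unrestricted [Hus99, Ším02]. Learning theory usually bounds the norms of the inputs and of the competing weight vector, which makes the sample size independent of the dimension. Under such bounds the hardness results above do not apply, and any fixed accuracy can be reached in polynomial time [ZLWJ15]. We study how the running time depends on the accuracy and on the norm.

**Definition 1.** An instance consists of points $x_1,\dots,x_m$ in the unit ball $\mathcal B^n$ and functions $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$. Its loss is
$$F(w)=\frac1m\sum_{i=1}^m\phi_i(\langle w,x_i\rangle).$$
Given $R\ge1$ and $\epsilon\in(0,1/2)$, the *training problem* asks for $\hat w\in\mathbb R^n$ with
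$$F(\hat w)\le\min_{\|w\|\le R}F(w)+\epsilon .$$
The *norm-preserving* training problem also requires $\|\hat w\|\le R$.

**Definition 2.** An instance is *$s$-smooth* if the derivatives of every $\phi_i$ of orders $1,\dots,s$ are continuous and bounded by a fixed constant. Let $\sigma(t)=1/(1+e^{-t})$. In *sigmoid training* we are given labels $y_i\in\{0,1\}$, and $\phi_i(t)$ is either the square loss $(\sigma(t)-y_i)^2$ or the absolute loss $|\sigma(t)-y_i|$.

Both sigmoid losses are $s$-smooth for every $s$. The absolute loss is the smooth version of the zero-one loss studied in [SSS10, ZLWJ15].

Zhang, Lee, Wainwright and Jordan [ZLWJ15] solve the training problem for Lipschitz losses in time $2^{\tilde O(R^2/\epsilon^2)}\mathrm{poly}(n,m)$, even in its norm-preserving form. They rule out time $\mathrm{poly}(n,m,1/\epsilon)$ for a piecewise linear loss, and offer this as evidence about sigmoidal losses. For the ReLU, the exponent $1/\epsilon^2$ is conditionally optimal for norm-preserving training [GKMR21]. Both lower bounds concern functions with a corner. For the sigmoid with constant $R$, we know of no earlier lower bound and of no faster algorithm.

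**Question 1.** *What is the optimal running time of sigmoid training, as a function of $R$ and $\epsilon$?*

### 1.1 Our results

We answer Question 1 up to logarithmic factors in the exponent. All algorithms are randomized and succeed with probability at least $2/3$.

**Theorem 1 (Training Algorithm).** *The training problem for 4-smooth instances can be solved in time*
$$\exp\!\big(O(R^2\epsilon^{-1/2}\log^2(R/\epsilon))\big)\cdot\mathrm{poly}(n,m).$$
*The output has norm $O(R\epsilon^{-1/2}\log(1/\epsilon))$.*

The lower bound uses the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Din16, MR17]. It says that, for some $\gamma>0$, no $2^{o(M)}$-time algorithm distinguishes satisfiable 3CNF formulas with $M$ clauses from those in which every assignment violates a $\gamma$ fraction of the clauses. Let $R_0=1$ for the square loss and $R_0=3$ for the absolute loss. (The parameter $L$ of [SSS10, ZLWJ15] corresponds to $R=4L$.)

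**Theorem 2 (Matching Lower Bound).** *Assuming Gap-ETH, sigmoid training with either loss cannot be solved in time $2^{o(R^2/\sqrt\epsilon)}\mathrm{poly}(n,m)$. This remains true if $R\ge R_0$ is fixed, or if $\epsilon$ is fixed to a small enough constant. Moreover, for fixed $R\ge R_0$ there is no $\mathrm{poly}(n,m,1/\epsilon)$-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Relation to learning.** The algorithm of Theorem 1 reads only $\tilde O(R^2/\epsilon^3)$ random examples. It is therefore a distribution-free agnostic learner whose hypothesis is a single neuron, and Theorem 2 applies to every such learner. For fixed $R$, the kernel method of [SSS10] learns the same class under the absolute loss in time polynomial in $1/\epsilon$. Requiring the hypothesis to be a neuron thus raises the cost from polynomial to $2^{\tilde\Theta(1/\sqrt\epsilon)}$.

**Other losses and wider networks.** Each of the first four derivatives lowers the exponent, and further derivatives do not.

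**Theorem 3 (The Exponent for Every Smoothness).** *Fix an integer $s\ge1$ and let $E=R^2\epsilon^{-2/\min(s,4)}$. The training problem for $s$-smooth instances can be solved in time $2^{\tilde O(E)}\mathrm{poly}(n,m)$. Assuming Gap-ETH, it cannot be solved in time $2^{o(E)}\mathrm{poly}(n,m)$.*

**Corollary 4 (Depth-2 Networks).** *Consider networks $\sum_{j\le p}a_j\sigma(\langle w_j,x\rangle)$ with $\|a\|_1\le1$, under the square loss. In time $2^{\tilde O(pR^2/\sqrt\epsilon)}\mathrm{poly}(n,m)$ one can find such a network whose loss is within $\epsilon$ of that of the best one with all $\|w_j\|\le R$.*

**Norm-preserving training.** Theorem 2 also applies to this variant, but Theorem 1 does not. We give a second algorithm for it.

**Theorem 5 (Norm-Preserving Algorithm).** *For $R=1$, norm-preserving training for 4-smooth instances can be solved in time $2^{\tilde O(\epsilon^{-3/5})}\mathrm{poly}(n,m)$.*

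We also give evidence that this variant is strictly harder. A *3XOR instance* consists of $M$ independent uniformly random triples $(a,b,c)$ of distinct indices in $[N]$, each with a sign $y$. In the *null* case the signs are uniform. In the *planted* case there is a hidden uniform $z\in\{\pm1\}^N$, and the signs are independent with mean $\mu z_az_bz_c$.

**Hypothesis 1.** *Let $M=\lceil N^{3/2}\rceil$ and $\mu=N^{-1/4}\ln^9N$. For every $c>0$, no $2^{N^{1-c}}$-time algorithm distinguishes the two cases with advantage $1/2$.*

This is one point on the conjectured trade-off between time and sample size for noisy XOR. Polynomial tests of degree $D$ need $M\mu^2=\Omega(N^{3/2}/\sqrt D)$ [Mao26], which here means $D\ge N/\mathrm{polylog}\,N$.

**Theorem 6 (Preserving the Norm Is Harder).** *Assuming Hypothesis 1, for every $c>0$, norm-preserving sigmoid training with the square loss and $R=1$ cannot be solved in time $2^{\epsilon^{-4/7+c}}\mathrm{poly}(n,m)$.*

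We do not close the gap between $4/7$ and $3/5$.

### 1.2 Related work

Approximation schemes for bounded linear predictors go back to Ben-David and Simon [BS00], and were adapted to Lipschitz losses in [SSS10, ZLWJ15]. When the conditional mean of the label is itself a sigmoid neuron, polynomial time suffices [KKKS11]. We make no assumption on the labels.

Running time lower bounds with nearly optimal exponents are known for margin halfspaces [DKM19] and for ReLU networks [GKMR21]. Our reductions use three devices from Goel, Klivans, Manurangsi and Reichman [GKMR21]. A solution is stored in coordinates of size about $1/\sqrt N$, one further coordinate serves as a bias, and the labels are far from the optimal predictions. Their Gap-ETH bound also starts from not-all-equal constraints. Their gadgets rely on the corner of the ReLU, and we need different ones.

Anandkumar and Ge [AG16] use random directions to exploit third derivatives, and reach third-order *local* minima. Khot and Naor [KN08] approximate cubic forms by placing a random vector in one argument and solving a semidefinite program in the other two. Both lose powers of the dimension. Our algorithm has a step of this kind, but its guarantee is global and independent of the dimension. Other standard tools are credited where they are used.

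### 1.3 Organization of the paper

Section 2 explains the ideas, and Section 3 lists open questions. The proofs are in the appendix: preliminaries in Appendix A, the lower bounds in Appendices B and C, and the algorithms in Appendices D and E.

## 2 Proof Overview

**The lower bound.** A vector of norm $R$ can store $N$ bits as coordinates $\pm t$ with $t\approx R/\sqrt N$. To force a coordinate to take one of these values we need a loss with two wells. With a bounded fourth derivative, such wells can have depth of order $t^4$. This gives $\epsilon\approx R^4/N^2$, that is, $N\approx R^2/\sqrt\epsilon$. We build the wells from sigmoids. Exact identities control the loss for all weights, which is needed because the output may have any norm.

**The algorithm.** At a cost of $2^{\tilde O(R^2/\delta^2)}$ we can guess all inner products $\langle w^*,x_i\rangle$ of the best vector $w^*$ to within $\delta$. At this scale $F$ agrees with a cubic polynomial up to $\delta^4$, so we take $\delta\approx\epsilon^{1/4}$. Expanding at a constrained stationary point takes care of the linear term, and a semidefinite program takes care of the quadratic term.

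The cubic term can be as large as $\delta^3\gg\epsilon$, and we cannot minimize it. We show that whenever it matters, one can find a point at least as good as $w^*$. The reason is that a cubic gain outgrows a quadratic cost when a step is lengthened. We split the unknown step along the spectrum of the data. Some piece, lying in a known affine subspace of dimension about $2^jR^2/\delta^2$, accounts for a noticeable share of the cubic term. We can afford to guess this piece only with noise that multiplies its squared norm by $2^j$. But the fourth moment of what remains of the step is smaller by the same factor $2^j$. So the remainder can be lengthened enough to pay for the noise.

**Preserving the norm.** Here steps cannot be lengthened, and a random cubic form becomes an obstacle. Its maximum on the sphere comes from sparse vectors, but the quartic term of the sigmoid penalizes these. With $N^{3/2}$ monomials the two effects balance at $\epsilon\approx N^{-7/4}$, which gives Theorem 6.

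For Theorem 5, the optimality of $w^*$ bounds the Frobenius norm of the cubic term in terms of the current error $\tau$. With $\tilde O(k)$ further guessed bits, this lowers the error to about $\tau^{1/4}k^{-5/4}$. The fixed point is $k^{-5/3}$.

## 3 Conclusions and Open Questions

Under Gap-ETH, sigmoid training takes time $2^{\tilde\Theta(R^2/\sqrt\epsilon)}$. The exact exponent for norm-preserving training remains open, as does a separation of the two variants under a worst-case assumption. We also do not know whether the linear dependence on $p$ in Corollary 4 is optimal.

## A Preliminaries and Notation

Let $x$ be a random data point. For a vector $h$ and a symmetric matrix $Y$, put
$$|h|_q=(\mathbb E|\langle h,x\rangle|^q)^{1/q},\qquad |h|_\infty=\max_i|\langle h,x_i\rangle|,\qquad A(Y)=\mathbb E(x^\top Yx)^2 .$$
The function $A$ is convex, and $A(hh^\top)=|h|_4^4$. Since $\mathbb E\,xx^\top$ has trace at most 1, every $h$ orthogonal to its top $d$ eigenvectors satisfies
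$$|h|_2^2\le\|h\|^2/d.\tag{1}$$
We identify a quadratic form $Q$ with its matrix, and a cubic form $T$ with its symmetric tensor. We write $T[a]$ for the matrix $T(a,\cdot,\cdot)$.

Our algorithms use real arithmetic, eigendecompositions, Gaussian sampling, and evaluations of the losses and their derivatives. Convex programs are solved only approximately. To *guess* an object is to draw it uniformly from a finite list. Every run is cut off after polynomial time, and we analyze the runs in which all guesses are correct.

**Lemma 7 (Perceptron cover; cf. [Zha02]).** *Let $\mathcal A\subseteq\mathcal B^n$ be finite, $\|r\|\le\rho$ and $\delta>0$. Some sum $g$ of at most $\rho^2/\delta^2$ vectors $\pm\delta a$, with $a\in\mathcal A$, satisfies $\|r-g\|\le\rho$ and $|\langle r-g,a\rangle|\le\delta$ for all $a\in\mathcal A$.*

*Proof.* Start from $g=0$. While some $a$ violates the condition, adding $\pm\delta a$ to $g$ lowers $\|r-g\|^2$ by more than $\delta^2$. ∎

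**Lemma 8 (Gaussian shift).** *If $z\sim N(0,\delta^2I)$, then $\Pr[z-s\in\mathcal E]\ge\Pr[z\in\mathcal E]^2e^{-\|s\|^2/\delta^2}$ for every vector $s$ and measurable set $\mathcal E$.*

*Proof.* The densities $p$ of $z$ and $q$ of $z-s$ satisfy $\int p^2/q=e^{\|s\|^2/\delta^2}$. Apply Cauchy–Schwarz. ∎

**Lemma 9 (Rounding; cf. [BNR02]).** *Given $Y\succeq0$, one can sample a symmetric random vector $\xi$ with $\mathbb E\xi\xi^\top=Y$, $\|\xi\|^2=\operatorname{tr}Y$ and $\mathbb E|\xi|_4^4\le3A(Y)$.*

*Proof.* Take $\xi=\sum_l\pm\sqrt{\lambda_l}\,v_l$ with independent signs, where $(\lambda_l,v_l)$ are the eigenpairs of $Y$. The fourth moment of a Rademacher sum is at most three times its squared variance. ∎

**Lemma 10 (Stationary points; cf. [Lac16]).** *Let $f$ have gradient and Hessian of norm $O(1)$ on a compact convex set $\mathcal K$ of diameter at most $D$, and let $0<\eta<1\le D$. With $\mathrm{poly}(D/\eta)$ linear minimizations over $\mathcal K$, each to error $\eta/2$, one finds $u\in\mathcal K$ with $\langle\nabla f(u),w-u\rangle\ge-\eta$ for all $w\in\mathcal K$.*

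*Proof.* While the minimization returns $w$ with $\langle\nabla f(u),w-u\rangle<-\eta/2$, move a $\Theta(\eta/D^2)$ fraction of the way to $w$. Each step lowers $f$ by $\Omega(\eta^2/D^2)$, and $f$ varies by $O(D)$ on $\mathcal K$. ∎

**Fact 11 ([BM02]).** *Let the $\phi_i$ be $O(1)$-Lipschitz, and let $F'$ be the loss on $m'$ independent random examples. With probability at least $0.9$, the functions $F-F(0)$ and $F'-F'(0)$ differ by $O(R'/\sqrt{m'})$ throughout the ball of radius $R'\ge1$. The same bound holds for the losses of the networks of Corollary 4 with all $\|w_j\|\le R'$.*

## B Running Time Lower Bound for Sigmoid Training

A *gadget* is a multiset of labelled points $((\alpha_0,\alpha_1),y)$ with $|\alpha_0|\le0.9$, $|\alpha_1|\le2$ and $y\in\{0,1\}$. Let $W(w_0,t)$ be the average loss of the predictions $\sigma(\alpha_0w_0+\alpha_1t)$ on it.

**Lemma 12 (Double-Well Gadget).** *For either loss there is $c>0$ such that the following holds for all large integers $K$, with $\kappa=1/K$. One can efficiently construct a gadget of size $O(K)$ whose loss $W$ is even in $t$ and has two properties.*

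1. *$W$ attains its minimum over $\mathbb R^2$ at a point $(w_0^*,t^*)$ with $|w_0^*|\le0.9R_0$ and $(t^*)^2=O(\kappa)$.*
2. *If $W(w_0,t)$ and $W(w_0,t')$ are both at most $\min W+c\kappa^2$, then $0<|t|<2|t'|$.*

*Proof of Theorem 2.* A not-all-equal (NAE) constraint on three literals holds when they do not all have the same value. Replace each clause $a\vee b\vee c$ of a 3CNF formula by $\mathrm{NAE}(a,b,e)$ and $\mathrm{NAE}(\bar e,c,f)$. Here $e$ is a new variable for this clause, and $f$ is one global variable that stands for "false". This preserves satisfiability and loses a factor of at most 2 in the gap. So under Gap-ETH there is $\gamma>0$ for which no $2^{o(N)}$-time algorithm performs the following task: given a satisfiable NAE instance with $N$ variables and $O(N)$ constraints, find an assignment that violates less than a $\gamma$ fraction of them.

View a literal as a linear form $\pm v_a$ on $\mathbb R^N$. For each constraint, list four forms: its three literals and their sum. For each listed form $\ell$ and each gadget point, create the sample $((\alpha_0,\alpha_1\ell/20),y)$. Its squared norm is at most $0.81+0.09$. The loss of $w=(w_0,v)$ is
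$$F(w)=\mathbb E_\ell\,W(w_0,\ell(v)/20).$$

**(Completeness)** Let $z\in\{\pm1\}^N$ satisfy all constraints. Every listed form has $\ell(z)=\pm1$, so $w=(w_0^*,20t^*z)$ has $F(w)=\min W$. Also $\|w\|^2\le0.81R^2+O(\kappa N)$. This is at most $R^2$ when $\kappa N\le c'R^2$ for a small constant $c'$.

**(Soundness)** Let $w\in\mathbb R^{N+1}$ have $F(w)\le\min W+\epsilon$. Call $\ell$ bad if $W(w_0,\ell(v)/20)>\min W+c\kappa^2$. By Markov's inequality, at most a $4\epsilon/(c\kappa^2)$ fraction of the constraints have a bad form. In any other constraint the three literals are nonzero at $v$. If they had the same sign, their sum would be at least three times the smallest in absolute value, contradicting property 2. So the signs of $v$ satisfy that constraint.

Choose $\kappa=\Theta(\sqrt\epsilon)$ with $4\epsilon/(c\kappa^2)<\gamma$. Then choose $R$ or $\epsilon$ so that $R^2/\sqrt\epsilon$ is a large enough constant times $N$. Since $R\ge1$, we have $K=O(N)$, and the reduction takes polynomial time. A training algorithm with exponent $o(R^2/\sqrt\epsilon)$ would perform the task above in time $2^{o(N)}$. The task is NP-hard by the PCP theorem, which gives the last claim. ∎

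### B.1 Construction of the gadget

*Proof of Lemma 12 for the square loss.* Let $\theta=1/100$ and $p_0=2/3+\kappa$. Give weight $\theta/2$ to each of $((0.9,\pm1),0)$, weight $p_0$ to $((0.9,0),1)$, and the remaining weight to $((0.9,0),0)$. Put
$$b=0.9w_0,\quad p=\sigma(b),\quad d=p-\tfrac23,\quad a=2p-1,\quad s=\tanh\tfrac t2,\quad V=\frac{(1-a)s^2}{1-a^2s^2}\ge0 .$$
From $\sigma(b\pm t)=p(1\pm s)/(1\pm as)$ we get
$$\frac{\sigma(b+t)^2+\sigma(b-t)^2}2=p^2\,\frac{(1-as^2)^2+(1-a)^2s^2}{(1-a^2s^2)^2}=p^2(1-6dV+2a^2V^2).$$
Hence $W=p_0(1-p_0)+W_0$, where $W_0=(d-\kappa)^2+\theta p^2(2a^2V^2-6dV)$. If $d\le0$, then $W_0\ge\kappa^2$. If $d>0$, then
$$W_0=(d-\kappa)^2-H+H\,(V/V^*-1)^2,\qquad V^*=\frac{3d}{2a^2},\quad H=\frac{9\theta p^2d^2}{2a^2}.$$
Here $1<p/a<2$, so $0.045d^2\le H\le0.18d^2$. For positive $d\notin[\kappa/2,2\kappa]$ we have $|d-\kappa|\ge\max(d,\kappa)/2$, and therefore $W_0\ge0.07\kappa^2$.

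For $d\in[\kappa/2,2\kappa]$, some $t$ achieves $V=V^*=\Theta(\kappa)$, and at $d=\kappa$ this gives $W_0<0$. So the minimum is attained with $d\in[\kappa/2,2\kappa]$ and $V=V^*$. In particular $w_0^*=(\ln2+O(\kappa))/0.9<0.9$.

For small $c$, every point within $c\kappa^2$ of the minimum has $d\in[\kappa/2,2\kappa]$ and $H(V/V^*-1)^2\le c\kappa^2$, so $|V/V^*-1|\le1/2$. At such points $V=(1+O(\kappa))(1-a)t^2/4$. Thus $t^2=\Theta(\kappa)$, and two such values of $t^2$ with the same $w_0$ have ratio at most $3+O(\kappa)<4$. ∎

*Proof of Lemma 12 for the absolute loss.* Label 0 gives the loss $\sigma$, and label 1 gives $1-\sigma$. So every rational linear combination of allowed sigmoids is the loss of a gadget, up to an additive constant and a positive factor. Put $b=0.45w_0$, $B=1+\cosh b$, $q=\cosh t-1$ and $V=q/(B+q)$. Then
$$S(t):=\sigma(b+t)+\sigma(b-t)-2\sigma(b)=-\tanh(b/2)\,V .$$
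Since $\cosh2t-1=4q+2q^2$,
$$G:=S(2t)-(4-\kappa)S(t)=\tanh(b/2)\,(\rho V^2-\kappa V),\qquad\rho=\frac{(12-2B+6q)(B+q)}{B+4q+2q^2}.$$
We use the combination $\sigma(b)-\sigma(2b)+\theta G$ for a small rational constant $\theta>0$.

The function $\sigma(b)-\sigma(2b)$ tends to 0 at $\pm\infty$ and has a unique negative minimum, at $b=\operatorname{arccosh}\frac{1+\sqrt5}2\approx1.06$. Also $|G|\le5$, and $G=0$ at $t=0$. So for small $\theta$, every point within a small constant of the infimum has $b\in[0.9,1.2]$. In this range $|w_0|\le2.7$, $2<B<3$ and $\rho\ge3$. Hence $G\ge0$ when $V\ge\kappa/3$. When $V\le\kappa/3$, we have $\rho=\rho_0+O(\kappa)$ with $\rho_0=12-2B$, and so
$$G=\tanh(b/2)\,\rho_0\big((V-V^*)^2-(V^*)^2\big)+O(\kappa^3),\qquad V^*=\kappa/(2\rho_0).$$
The minimum is therefore attained, and every point within $c\kappa^2$ of it has $|V/V^*-1|\le1/2$. At such points $V=(1+O(\kappa))t^2/(2B)$. Both properties follow as before. ∎

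## C Lower Bound for Norm-Preserving Training

For a 3XOR instance let $S(v)=\sum y\,v_av_bv_c$, summed over its equations. By a Chernoff bound, with probability $1-o(1)$ every index occurs in between $M/N$ and $6M/N$ equations. We assume that this holds. The next lemma uses a dyadic argument in the style of Kahn and Szemerédi [FKS89].

**Lemma 13.** *In the null case, with probability $1-o(1)$, every $v\in\mathcal B^N$ satisfies*
$$|S(v)|\le O(\ln^4N)\,\big(N^{-1/4}+N^{1/8}\|v\|_4^2\big).$$

*Proof.* Consider $\Sigma=|\sum y\,s^1_as^2_bs^3_c|$ for nonzero vectors $s^1,s^2,s^3\in\{0,\pm1\}^N$. By symmetry, let their support sizes be $n_1\le n_2\le n_3$. With probability $1-o(1)$, three bounds hold for all such vectors.

- $\Sigma\le O(\ln N)\big(\sqrt{Mn_1n_2n_3^2/N^3}+n_3\big)$. This follows from Bernstein's inequality, with variance at most $2Mn_1n_2n_3/N^3$, and a union bound over at most $(2N)^{3n_3}$ choices.
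- $\Sigma\le O(Mn_1n_2/N^2+n_2\ln N)$. Indeed, $\Sigma$ is at most the number of equations with $s^1_as^2_b\ne0$. Apply a Chernoff bound and a union bound over at most $N^{2n_2}$ pairs of supports.
- $\Sigma\le6Mn_1/N$, by the bound on occurrences.

Together they give
$$\frac{\Sigma}{O(\ln N)}\le\sqrt{\frac{Mn_1n_2n_3^2}{N^3}}+\min\Big(n_3,\frac{Mn_1n_2}{N^2}\Big)+\min\Big(n_2,\frac{Mn_1}N\Big).$$
A minimum is at most any weighted geometric mean. So each of the first two terms is at most $\sqrt{Mn_1n_2n_3}/N$, and the third is at most $n_2^{3/4}(Mn_1/N)^{1/4}\le(Mn_1n_2/N)^{1/4}n_3^{1/2}$.

Expand the coordinates of $v$ in binary, as $v=\sum_{l\ge0}2^{-l}s_l$ with $s_l\in\{0,\pm1\}^N$. Dropping the terms with $l>3\log_2N$ changes $S(v)$ by $O(MN^{-3})$. The support size of $s_l$ is at most $4^l$ and at most $16^l\|v\|_4^4$. So each of the $O(\ln^3N)$ triples of levels contributes $O(\ln N)\big(\sqrt M/N+(M/N)^{1/4}\|v\|_4^2\big)$. ∎

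*Proof of Theorem 6.* Let $f=\sigma^2$. Then $f''=2\sigma^2(1-\sigma)(2-3\sigma)$. At $\ln2$, where $\sigma=2/3$, we have $f''=0$, $f'''=-16/81$ and $f''''=16/243$. Fix a rational $\alpha\in(0,1/10)$ such that $f''''\ge1/20$ within distance $3\alpha$ of $\ln2$.

For each equation and each of the four $\xi\in\{\pm1\}^3$ with $\xi_1\xi_2\xi_3=y$, create the point $(0.9,\alpha(\xi_1e_a+\xi_2e_b+\xi_3e_c))$ with label 0. Add $8M$ copies of $(0.9,0)$ with label 1.

For $w=(w_0,v)$ in the unit ball, put $b_0=0.9w_0$ and $d=\sigma(b_0)-2/3$. Let $t=\alpha(\xi_1v_a+\xi_2v_b+\xi_3v_c)$ for a random point with label 0. Then
$$F(w)=\tfrac29+d^2+\tfrac13\,\mathbb E[f(b_0+t)-f(b_0)].$$
We have $|t|\le2\alpha$. The signs $\xi_1,\xi_2,\xi_3$ are uniform and pairwise independent, so
$$\mathbb Et=0,\qquad\mathbb Et^2=O(1/N),\qquad\mathbb Et^3=6\alpha^3S(v)/M,\qquad\mathbb Et^4\ge\alpha^4\|v\|_4^4/N .$$

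**(Completeness)** In the planted case, $S(z)\ge\mu M/2$ with probability $1-o(1)$. Take $b_0=\ln2$ and $v=z/(2\sqrt N)$. Then $\|w\|<1$, and Taylor's theorem gives $F(w)\le\frac29-\Omega(N^{-7/4}\ln^9N)+O(N^{-2})$.

**(Soundness)** In the null case, suppose $F(w)\le2/9$. Then $d^2=O(\mathbb Et^2)=O(1/N)$, so $b_0$ and $b_0+t$ are within $3\alpha$ of $\ln2$. Also $|f''(b_0)|=O(|d|)$. Taylor's theorem gives
$$F(w)-\tfrac29\ge d^2-O(|d|/N)-O(|S(v)|/M)+\Omega(\|v\|_4^4/N).$$
Substitute Lemma 13 and minimize over $d$ and $\|v\|_4^2$. The right side is at least $-O(N^{-7/4}\ln^8N)$.

So norm-preserving training with $\epsilon=N^{-7/4}$ distinguishes the two cases. Since $\epsilon^{-4/7+c}=N^{1-7c/4}$, the theorem follows. ∎

## D The Training Algorithm

In this section $x$ may have any distribution on $m$ points of $\mathcal B^n$. Call $F\in C^4(\mathbb R^n)$ *regular* if $|D^jF(w)[h,\dots,h]|\le|h|_j^j$ for $j=1,\dots,4$ and all $w,h$. The loss of a 4-smooth instance is regular after division by a constant.

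**Theorem 14.** *Let $F$ be regular, and let $w^*$ minimize $F$ over the ball of radius $R$. There is a $\mathrm{poly}(n,m,R/\epsilon)$-time algorithm that, with probability at least*
$$\exp\!\big(-O(R^2\epsilon^{-1/2}\log(1/\epsilon)\log(m/\epsilon))\big),$$
*outputs $\hat w$ with $F(\hat w)\le F(w^*)+\epsilon$ and $\|\hat w\|=O(R\epsilon^{-1/2}\log(1/\epsilon))$.*

*Proof.* Set
$$J=\lceil\log_2(12/\epsilon)\rceil,\quad\beta=1200J,\quad\delta^4=\frac{\epsilon}{10^5\beta^2},\quad k=\lceil R^2/\delta^2\rceil,\quad\Gamma=9\beta^22^JR^2 .$$
Thus $k=O(R^2J/\sqrt\epsilon)$ and $\sqrt\Gamma=O(RJ/\sqrt\epsilon)$. The algorithm guesses which of the cases below applies.

**Step 1: the base point.** By Lemma 7, guess $g$ with $|w^*-g|_\infty\le\delta$ from a list of size $(2m+1)^k$. The convex set
$$\mathcal K=\{w:\|w\|\le R,\ |w-g|_\infty\le2\delta\}$$
contains $w^*$ and a ball of radius $\delta/2$, so the ellipsoid method minimizes linear functions over it. Lemma 10 with $\eta=\epsilon/4$ gives a point $u\in\mathcal K$.

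Let $L,Q,T$ be the Taylor terms of $F$ at $u$ of degrees 1, 2 and 3, and let $P=L+Q+T$. Then
$$|F(u+h)-F(u)-P(h)|\le|h|_4^4/24\quad\text{for all }h.\tag{2}$$
The unknown vector $r=w^*-u$ satisfies $\|r\|\le2R$, $|r|_\infty\le3\delta$ and $L(r)\ge-\epsilon/4$.

Let $\Delta=F(u)-F(w^*)$. If $\Delta\le\epsilon$, output $u$. From now on assume $\Delta>\epsilon$. Then (2) gives
$$Q(r)+T(r)\le-\Delta/2.\tag{3}$$

**Step 2: the semidefinite step.** For a vector $a$ and $Y\succeq0$, define
$$\Phi_a(Y)=P(a)+\langle Q+3T[a],Y\rangle+|a|_4^4+A(Y).$$
This is convex in $Y$. Call $a$ *winning* if $\Phi_a(Y)\le-\Delta$ for some $Y\succeq0$ with $\operatorname{tr}Y\le\Gamma$. We claim that it suffices to find a winning $a$ of norm $O(\sqrt\Gamma)$.

Given such an $a$, minimize $\Phi_a$ over these $Y$ to within $\epsilon/2$. Round the solution to $\xi$ by Lemma 9, and output $u+a+\xi$. By the symmetry of $\xi$,
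$$\mathbb EP(a+\xi)=P(a)+\langle Q+3T[a],Y\rangle .$$
Also $\mathbb E|a+\xi|_4^4\le8|a|_4^4+24A(Y)$. So (2) gives
$$\mathbb EF(u+a+\xi)\le F(u)+\Phi_a(Y)\le F(w^*)+\epsilon/2 .$$
Since $F$ is 1-Lipschitz, $F(u+a+\xi)$ lies in an interval of length $2\sqrt\Gamma$. By Markov's inequality it is at most $F(w^*)+\epsilon$ with probability $\Omega(\epsilon/\sqrt\Gamma)$. This proves the claim.

If $a=0$ is winning we are done, so assume that it is not.

**Step 3: a norm adapted to $Q$.** We have $\Phi_0(8rr^\top)=8Q(r)+64|r|_4^4>-\Delta$ and $64|r|_4^4\le\epsilon$. Hence $Q(r)>-\Delta/4$, and (3) gives $T(r)<-\Delta/4$. Guess a power of two $\tau\in(\epsilon/4,1]$ with $\tau/2\le-T(r)\le\tau$. Then $\Delta\le4\tau$, and $Q(r)\le\tau$ by (3).

Let $\zeta=\epsilon/(32R^2)$, and consider $\Psi(Y)=\Phi_0(Y)+\zeta\operatorname{tr}Y$ on all $Y\succeq0$. Regularity gives $\Phi_0(Y)\ge A(Y)-\frac12\sqrt{A(Y)}\ge-\frac1{16}$. So $\Psi$ has a minimizer $Y_0$, and $\operatorname{tr}Y_0\le1/(16\zeta)\le\Gamma$. With $\omega(x)=2x^\top Y_0x\ge0$, the optimality conditions are
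$$\nabla\Psi(Y_0)=Q+\zeta I+\mathbb E[\omega\,xx^\top]\succeq0,\qquad\langle\nabla\Psi(Y_0),Y_0\rangle=0 .$$
The second condition gives $\Psi(Y_0)=-A(Y_0)$. As 0 is not winning, $\Psi(Y_0)>-\Delta$. Therefore $\mathbb E\omega^2=4A(Y_0)\le16\tau$.

The algorithm maximizes the concave function $\lambda_{\min}(Q+\mathbb E[\omega\,xx^\top])$ over $\omega\ge0$ with $\mathbb E\omega^2\le16\tau$, to within $\zeta$. By the previous paragraph, the weights it finds satisfy
$$Z:=Q+2\zeta I+\mathbb E[\omega\,xx^\top]\succeq0 .$$
Moreover $Q\preceq Z$ and $r^\top Zr\le\tau+\epsilon/4+36\delta^2\sqrt\tau\le3\tau$.

Define $\|h\|_*^2=\|h\|^2+R^2h^\top Zh/\tau$. In Steps 4 and 5 we use coordinates in which $\|\cdot\|_*$ is the Euclidean norm, and we transform the data dually so that $\langle h,x\rangle$ is unchanged. The data stay in the unit ball, because $\|\cdot\|_*\ge\|\cdot\|$. In these coordinates,
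$$\|r\|\le3R,\qquad Q\preceq(\tau/R^2)\,I.\tag{4}$$

**Step 4: splitting $r$ along the spectrum.** For $1\le j\le J$, let $E_j$ be the span of the top $\min(2^jk,n)$ eigenvectors of $\mathbb E\,xx^\top$, and let $\Pi_j$ be the projection onto $E_j^\perp$. Apply Lemma 7 to $r$ and the vectors $\Pi_jx_i$. From a list of size $(2mJ+1)^{9k}$ we guess $g'$ with $\|r-g'\|\le3R$ and $|\Pi_j(r-g')|_\infty\le\delta$ for all $j$.

Put $r_0=r$ and $r_j=\Pi_j(r-g')$. By (1), for $0\le j\le J$,
$$\|r_j\|\le3R,\qquad|r_j|_2^2\le9\delta^22^{-j},\qquad|r_j|_4^4\le|r_j|_\infty^2|r_j|_2^2\le81\delta^42^{-j}.$$
In particular $|T(r_J)|\le\frac16|r_J|_\infty|r_J|_2^2\le\epsilon/16\le\tau/4$. Since $T(r_0)\le-\tau/2$, some $j<J$ has $T(r_j)-T(r_{j+1})\le-\tau/(4J)$. Guess this $j$.

Let $s=r_j-r_{j+1}$ and $X=\int_0^1(r_{j+1}+ts)(r_{j+1}+ts)^\top dt\succeq0$. Integrating the derivative of $T$ along the segment gives $T(r_j)-T(r_{j+1})=3\langle T[s],X\rangle$. With convexity, we obtain
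$$3\langle T[s],X\rangle\le-\frac\tau{4J},\qquad\operatorname{tr}X\le9R^2,\qquad A(X)\le81\delta^42^{-j}.\tag{5}$$
Also $\|s\|\le6R$ and $|s|_4\le6\delta$. Finally, $s=s_0+s_1$, where $s_1\in E_{j+1}$, $\|s_1\|\le3R$, and $s_0$ is known: $s_0=g'$ if $j=0$, and $s_0=0$ otherwise.

**Step 5: a winning vector.** Draw $z\sim N(0,\delta^2I)$ on $E_{j+1}$, and set $a=\beta(s_0+z)$. We have $\mathbb E\|z\|^2\le2^{j+2}R^2$ and $\mathbb E|z|_4^4\le3\delta^4$. By Markov's inequality and symmetry, the set
$$\mathcal E=\{e\in E_{j+1}:\ \|e\|^2\le2^{j+5}R^2,\ \ |e|_4^4\le24\delta^4,\ \ \langle T[e],X\rangle\le0\}$$
contains $z$ with probability at least $3/8$. By Lemma 8, $e=z-s_1$ lies in $\mathcal E$ with probability $\Omega(\exp(-9k))$. In that case $a=\beta(s+e)$ satisfies $\|a\|^2\le136\beta^22^jR^2$ and $|a|_4\le9\beta\delta$.

Let $Y=\beta^22^jX$ and $B=\beta^22^j\tau$. By (4), (5) and the choice of $\beta$ and $\delta$,
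$$Q(a)\le136B,\qquad\langle Q,Y\rangle\le9B,\qquad3\langle T[a],Y\rangle\le-\frac{\beta B}{4J}=-300B,$$
$$2|a|_4^4+A(Y)\le(2\cdot9^4+81)\,2^j\beta^4\delta^4\le B .$$
The odd terms cancel in $P(a)+P(-a)=2Q(a)$. Therefore
$$\Phi_a(Y)+\Phi_{-a}(0)\le(272+9-300+1)B\le-18\tau\le-2\Delta .$$
Norms and traces do not increase when we return to the original coordinates, so there $\operatorname{tr}Y\le\Gamma$ and $\|a\|\le4\sqrt\Gamma$. Hence $a$ or $-a$ is winning, and Step 2 applies.

All guesses and random choices succeed together with probability at least $(mJ)^{-O(k)}$, as claimed. ∎

*Proof of Theorem 1.* Let $R'$ be the norm bound of Theorem 14 for error $\epsilon/2$. Draw $O(R'^2/\epsilon^2)$ examples. Run the algorithm of Theorem 14 on them with error $\epsilon/2$, a number of times inversely proportional to its success probability. Return the best output of norm at most $R'$. Fact 11 transfers the guarantee to $F$. ∎

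*Proof of Theorem 3.* For $s\ge4$, use Theorems 1 and 2. Let $s\le3$ and $\eta=c\,\epsilon^{1/s}$ for a small constant $c$.

For the upper bound, let $P_l$ be the Taylor polynomial of $\phi_i$ of degree $s-1$ at $l\eta$. On $[l\eta,(l+1)\eta]$, replace $\phi_i$ by $P_l+\chi(t/\eta-l)(P_{l+1}-P_l)$. Here $\chi$ is a fixed smooth function that equals 0 near 0 and 1 near 1. On this interval the $j$-th derivative of $P_{l+1}-P_l$ is $O(\eta^{s-j})$. So the replacement changes $\phi_i$ by $O(\eta^s)\le\epsilon/4$, and its first four derivatives are $O(\eta^{s-4})$. Multiply by $\eta^{4-s}$ and apply Theorem 1 with error $\Theta(\eta^4)$. The exponent is $\tilde O(R^2/\eta^2)$.

For the lower bound, the losses $\eta^s(\sigma(t/\eta)-y_i)^2$ are $s$-smooth, uniformly in $\eta\le1$. Training them with radius $R$ and error $\epsilon_0\eta^s$ is sigmoid training with radius $R/\eta$ and error $\epsilon_0$. Apply Theorem 2 with $\epsilon_0$ fixed. ∎

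*Proof of Corollary 4.* Enumerate $a$ on a grid of mesh $\epsilon/(8p)$. This takes $(p/\epsilon)^{O(p)}$ trials and changes the optimal loss by at most $\epsilon/2$.

For fixed $a$, view the loss as a function of $(w_1,\dots,w_p)\in\mathbb R^{pn}$. Let $x=e_j\otimes x_i$ with probability $|a_j|/m$, and $x=0$ with the remaining probability. At $x_i$, the $q$-th derivative of the network in direction $h$ is $O(\sum_j|a_j||\langle h_j,x_i\rangle|^q)$. By the Leibniz rule and Hölder's inequality, the loss is regular after division by a constant. Now follow the proof of Theorem 1 with radius $\sqrt p\,R$. ∎

## E The Norm-Preserving Algorithm

We prove Theorem 5. Scale the losses so that their first four derivatives are bounded by 1. Let $k=\tilde\Theta(\epsilon^{-3/5})$ be large enough. By Fact 11 we may pass to a subsample and to its span, so $m,n\le k^{O(1)}$. Let $w^*$ minimize $F$ on the unit ball, and put $F^*=F(w^*)$. It suffices to reach error $O(k^{-5/3}\log k)$ in polynomial time with probability $2^{-\tilde O(k)}$.

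A *state* is a subspace $V$ with an orthonormal basis, together with a vector $u\in V$. The coordinates of $u$ in this basis are those of $w^*$, rounded toward zero to multiples of $k^{-20}$. Adding a vector to $V$ extends the basis and costs $O(\log k)$ guessed bits. To add a linear functional is to add the vector that represents it, so that the functional vanishes on $V^\perp$.

Let $r$ be the projection of $w^*$ onto $V^\perp$. We will always have $\dim V\le k^2$, so $\|u+r-w^*\|\le k^{-19}$. We start by adding the top $k$ eigenvectors of $\mathbb E\,xx^\top$. By (1), $|h|_2^2\le\|h\|^2/k$ on $V^\perp$ from then on.

Let $L,Q,T$ be the Taylor terms at $u$, restricted to $V^\perp$. For $k^{-2}\le\tau\le k^{-1}$, call the state *$\tau$-good* if
$$|r|_\infty\le k^{-1/2},\qquad|L(r)|\le k^{-2},\qquad|T(r)|\le\tau .$$

**Lemma 15.** *From a $\tau$-good state one can sample a point of the unit ball with expected loss $F^*+O(\tau)$. One can also compute $Z\succeq0$ on $V^\perp$, with $\|Z\|=O(1)$ and $r^\top Zr=O(\tau)$, such that*
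$$|L(h)+T(h)|\le h^\top Zh+O(|h|_4^4+\tau)\quad\text{for all }h\in V^\perp\text{ with }\|h\|=\|r\|.\tag{6}$$

*Proof.* Let $\rho^2=1-\|u\|^2\ge\|r\|^2$. Apply Lemma 10 with $\eta=k^{-2}$ to $\Phi(Y)=\langle Q,Y\rangle+A(Y)$, over matrices $Y\succeq0$ on $V^\perp$ of trace at most $\rho^2$. Call the result $Y$, and put
$$\lambda=\max\big(0,-\lambda_{\min}(\nabla\Phi(Y))\big),\qquad Z=\nabla\Phi(Y)+\lambda I .$$
Stationarity says that $\gamma=\langle\nabla\Phi(Y),Y\rangle+\lambda\rho^2$ lies in $[0,k^{-2}]$. Since $\Phi$ is quadratic,
$$\Phi(hh^\top)-\Phi(Y)+\gamma=h^\top Zh+\lambda(\rho^2-\|h\|^2)+A(hh^\top-Y).\tag{7}$$
At $h=r$ the three terms on the right are nonnegative.

Round $Y$ to $\xi$ by Lemma 9. The point $u+\xi$ lies in the unit ball. By (2), (7) and goodness,
$$F^*\le\mathbb EF(u+\xi)\le F(u)+\Phi(Y)\le F(u)+\Phi(rr^\top)+\gamma\le F^*+O(\tau).$$
This proves the first claim. It also shows that each term on the right of (7) is $O(\tau)$ at $h=r$, and hence $A(Y)=O(\tau)$.

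If $\|h\|=\|r\|$, then both points $u\pm h$ lie in the unit ball. So $F^*\le F(u)+\Phi(hh^\top)-|L(h)+T(h)|$. Bounding $\Phi(hh^\top)$ by (7) gives (6). ∎

**Lemma 16.** *With probability $2^{-O(k\log^2k)}$ one can reach a $k^{-3/2}$-good state. With the same probability one can pass from a $\tau$-good state to an $O(\tau^{1/4}k^{-5/4}\sqrt{\log k})$-good state. Each operation adds $O(k\log k)$ dimensions to $V$.*

*Proof.* We first prove the second claim. If $\|r\|\le1/k$, the state is already $k^{-2}$-good. Otherwise guess a power of two $\varrho\in[\|r\|/2,\|r\|]$. Let $M$ be $I/\varrho^2+Z/\tau$ with its eigenvalues rounded up to powers of two, and let $\|h\|_M^2=h^\top Mh$. Then $I\preceq M\preceq O(k^2)I$ and $\|r\|_M=O(1)$.

Suppose that $h\in V^\perp$ has $L(h)=0$, $\|h\|_M\le1$ and $|h|_4^4\le\tau$. For $|t|\le1/2$, the norm of $r+th$ is within a factor 2 of $\|r\|$. Rescaling it and applying (6) gives $|T(r+th)|=O(\tau)$. The leading coefficient $T(h)$ of this cubic in $t$ is then also $O(\tau)$. By homogeneity,
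$$|T(h)|\le O(\tau)\max\big(\|h\|_M,\ \tau^{-1/4}|h|_4\big)^3\quad\text{whenever }L(h)=0.\tag{8}$$

For the rest of the proof, $T$ is the cubic term of the initial state, restricted as indicated. Whenever we add a vector, we project it onto $V^\perp$ and add its $O(\log k)$ components in the eigenspaces of $M$. Then $V^\perp$ stays $M$-invariant, so projection onto it is orthogonal in both inner products. Tensor norms, matrix norms and Gaussians are taken with respect to $M$.

**The Frobenius norm.** Add $L$, and restrict $T$ to the new $V^\perp$. In $M$-orthonormal coordinates on this space, $T=\mathbb E_i\,c_ix_i^{\otimes3}$ with $|c_i|\le1$, $\|x_i\|\le1$ and $\mathbb E\,xx^\top\preceq I/k$.

Let $\chi$ equal 2 with probability $1/3$ and $-1$ otherwise, so that $\mathbb E\chi=0$ and $\mathbb E\chi^3=2$. Let $N=\lceil1/(k\tau)\rceil$, and let $h$ be $N^{-1/2}$ times a sum of $N$ independent copies of $\chi c_i^{1/3}x_i$, with $i$ uniform. Expanding the moments gives
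$$\mathbb ET(h)=\frac{2\|T\|_F^2}{\sqrt N},\qquad\mathbb E\|h\|_M^4=O(1),\qquad\mathbb E|h|_4^4=O\Big(\frac1{k^2}+\frac1{Nk}\Big)=O(\tau).$$
So (8) yields $\|T\|_F^2=O(\tau\sqrt N)=O(\sqrt{\tau/k})$.

The quadratic form $h\mapsto\|T[h]\|_F^2$ has trace $\|T\|_F^2$. Add its top $k$ eigenvectors. Call the new state $(V_0,u_0)$, with residual $r_0$, and restrict $T$ to $V_0^\perp$. There,
$$\|T[h]\|_F\le\nu\|h\|_M,\qquad\nu=\Theta(\tau^{1/4}k^{-3/4}).$$

**A noisy copy of $r_0$.** For symmetric matrices $B_a$ of dimension at most $n$ and independent standard Gaussians $z_a$, one has $\mathbb E\|\sum z_aB_a\|\le\sqrt{2\ln(2n)\|\sum B_a^2\|}$ [Tro15, Theorem 4.1.1]. By the symmetry of $T$, $\|\sum_aT[e_a]^2\|\le\nu^2$ for an $M$-orthonormal basis $(e_a)$ of $V_0^\perp$.

Draw $g\sim N(0,I/k)$ on $V_0^\perp$. By Markov's inequality and Lemma 8, with probability $2^{-O(k)}$,
$$\|T[g-r_0]\|\le\eta:=2\nu\sqrt{2\ln(2n)/k}.$$

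**Refinement.** Run $8k$ rounds. In round $t=0,1,\dots$, with current state $(V_t,u_t)$ and residual $r_t$, add three functionals:

- (a) the gradient $\nabla F(u_t)$;
- (b) the point $x_i$ that maximizes $|\langle r_t,x_i\rangle|$, whose index we guess;
- (c) $T(\cdot,e,e)$, where $e$ is an $M$-unit vector of $V_0^\perp$ that maximizes $|T(g-u_t+u_0,e,e)|$.

The differences $d_t=r_t-r_{t+1}$ are pairwise orthogonal in both inner products. Hence $\sum_t\big(\|d_t\|^2+\|d_t\|_M^2/\|r\|_M^2\big)\le2$. By averaging over $4k$ disjoint pairs of rounds, some $t\ge1$ has
$$\|d_{t-1}\|,\ \|d_t\|\le(2k)^{-1/2},\qquad\|d_t\|_M=O(k^{-1/2}).$$
Guess this $t$ and return the state $(V_t,u_t)$. Each functional added in round $t$ vanishes on $r_{t+1}$, so it takes the same value on $r_t$ and $d_t$. We check the three conditions.

By (b), $|r_t|_\infty\le\|d_t\|\le k^{-1/2}$.

By (a), and because $\nabla F(u_{t-1})\in V_t$ is orthogonal to $d_t$,
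$$|\langle\nabla F(u_t),r_t\rangle|=|\langle\nabla F(u_t)-\nabla F(u_{t-1}),d_t\rangle|\le|u_t-u_{t-1}|_2\,|d_t|_2\le\frac{(\|d_{t-1}\|+k^{-19})\|d_t\|}k\le k^{-2}.$$

For the cubic term, $g-u_t+u_0$ equals $r_t+(g-r_0)$ up to an error of $M$-norm $O(k^{-18})$. So $\|T[g-u_t+u_0]-T[r_t]\|\le2\eta$, and (c) gives
$$\|T[r_t]\|\le|T(d_t,e,e)|+4\eta\le\nu\|d_t\|_M+4\eta=O(\eta).$$
As $\|r_t\|_M=O(1)$, we get $|T(r_t)|=O(\eta)$. The cubic Taylor term at $u_t$ differs from $T$ on $r_t$ by at most $|u_t-u|_\infty|r_t|_\infty^3$. This is $O(k^{-2})$, because $u_t-u$ equals $r-r_t$ up to rounding. Since $\eta=O(\tau^{1/4}k^{-5/4}\sqrt{\log k})$, the second claim follows.

For the first claim, run only the refinement, with $M=I$ and without (c). The first two conditions hold as above, and the cubic term is at most $|r_t|_\infty^3\le k^{-3/2}$. ∎

*Proof of Theorem 5.* The map $\tau\mapsto C\tau^{1/4}k^{-5/4}\sqrt{\log k}$ has a fixed point $\tau_\infty=O(k^{-5/3}\log k)$, and each application divides $\log(\tau/\tau_\infty)$ by 4. So $O(\log\log k)$ applications of Lemma 16 reach a $2\tau_\infty$-good state with probability $2^{-\tilde O(k)}$. By Lemma 15 and Markov's inequality, with probability at least $1/2$ we then obtain a point of the unit ball with loss $F^*+O(\tau_\infty)$. Repeat $2^{\tilde O(k)}$ times and return the best point found in the unit ball. ∎
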